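# Absolute Convergence of Optimal Solution Approximations for Infinite Quadratic Programming with Bounded Coupling Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite quadratic programs with staircase equality constraints, positive-semidefinite stage costs, and finite optimal value $C^*$. For bounded, uniformly positive-definite costs, Benson, Smith, Schochetman, and Bean proved that the solutions of the finite truncations converge strongly. We show that the convergence is absolute whenever the matrices linking consecutive stages have rank at most $r$. As the horizon grows, each stage decision traces a path. The lengths of these paths, measured in the cost seminorms, form a sequence of $l^2$-norm at most $(2r+1)\sqrt{C^*}$. The total variation of all stage costs is at most $(4r+1)C^*$. Both constants are best possible, and no coercivity, boundedness, or controllability is assumed. For unbounded ranks, we prove weighted estimates with weights of optimal order. The results apply to time-varying LQ control, with $r$ the state dimension.

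**Key Words.** Infinite quadratic programming, solution approximations, absolute convergence, sharp constants, nuclear norm, time-varying systems, LQ control problems.

## 1. Introduction

This paper concerns the problem

$$
\begin{aligned}
(\mathrm P)\qquad \min\quad & C(x)=\sum_{j=1}^\infty\langle x_j,Q_jx_j\rangle,\\
\text{s.t.}\quad & A_{i,i-1}x_{i-1}+A_{ii}x_i=b_i,\qquad i=1,2,\ldots,\\
& x_j\in\mathbb R^{n_j},\qquad j=1,2,\ldots,
\end{aligned}
$$

with $A_{10}=0$ and finite matrices of compatible sizes. We make two standing assumptions: every $Q_j$ is symmetric and positive semidefinite, and some feasible sequence has finite cost. Feasible sequences need not be square summable. Write $C^*$ for the infimum in (P), and put

$$|v|_j=\langle v,Q_jv\rangle^{1/2},\qquad r_j=\operatorname{rank}A_{j+1,j},\qquad r_0=0.$$

We call $r_j$ the coupling rank at stage $j$.

Let $(\mathrm P_N)$ be the problem that retains the first $N$ vector variables, cost terms, and vector constraints. Let $C_N^*$ be its value, and let $\xi^N$ be any of its optimal solutions, extended by zeros. Set $\xi^0=0$ and $C_0^*=0$. Benson, Smith, Schochetman, and Bean (Ref. 1, Theorem 2.1) assume that the $Q_j$ are uniformly bounded and uniformly positive definite. They show that $\xi^N$ converges in $l^2$ to the optimal solution, and that $C_N^*\to C^*$.

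That theorem does not bound the total amount by which the decisions are revised along the way. We measure the revisions made after horizon $M$ by

$$V_j(M)=\sum_{N>M}|\xi_j^N-\xi_j^{N-1}|_j,\qquad 
W(M)=\sum_{N>M}\sum_{j=1}^\infty\Big|\,|\xi_j^N|_j^2-|\xi_j^{N-1}|_j^2\Big|.$$

Thus, $V_j(M)$ is the remaining length of the path of the $j$th decision, and $W(M)$ is the remaining variation of all stage costs. Our purpose is to prove that, if $r_j\le r$ for every $j$, then

$$\sum_{j=1}^\infty V_j(M)^2\le(2r+1)^2(C^*-C_M^*),\qquad W(0)\le(4r+1)C^*, \tag{1}$$

and that neither constant can be lowered. The gap $C^*-C_M^*$ tends to zero and equals $\sum_j|\xi_j^M-x_j^*|_j^2$ for an optimal $x^*$. Hence, the first inequality replaces the distance of each decision from its limit by the whole length of its path to that limit, at the price of a factor $2r+1$. The constants involve no condition numbers and no dimensions $n_j$.

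The convergence question goes back to Lee, Chow, and Barr (Ref. 2) and Zabczyk (Ref. 3), who treated time-invariant control problems. Schochetman, Smith, and Tsui (Refs. 4–6) studied existence and approximation for semidefinite costs under closure and angle conditions. They seek solutions within a given Hilbert space, which is a different existence question from ours. Na and Anitescu (Ref. 7) and Shin, Anitescu, and Zavala (Ref. 8) proved that the influence of distant data decays exponentially. Their results need uniformly bounded data, uniform second-order conditions, and uniform controllability or constraint regularity, and their constants depend on these bounds. None of these conditions is needed for (1).

Two results from other fields are closer in form. Boyd and Doyle (Ref. 9) proved that the impulse response of a stable, scalar, time-invariant system of order $n$ has $l^1$-norm at most $2n+1$ times the $H^\infty$-norm of the system. The first inequality in (1) is a time-varying counterpart. We borrow from their work the use of sums of Hankel singular values, and the use of all-pass systems with widely separated poles as extremal examples. Secondly, the embedding theorem of Culiuc and Treil (Ref. 10) gives a matrix-weighted Doob inequality; see Petermichl, Pott, and Reguera (Ref. 11, Theorem 2.5). It controls the supremum of a family of least-squares projections, whereas (1) controls total variation. We know of no earlier bound of the form (1) for general time-varying data.

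In Section 2, we prove estimates for arbitrary coupling ranks, of which (1) is a special case. The proof is a Schur test whose weights are increments of the nuclear norm. In Section 3, we apply the estimates to LQ control and construct control problems showing that the constants are sharp.

## 2. Absolute Convergence of Optimal Solutions

For $N\ge1$ and $M\ge0$, define

$$\delta_N=C_N^*-C_{N-1}^*,\qquad \Delta_M=C^*-C_M^*,\qquad \Gamma_M=\sum_{N>M}\max\{r_{N-1},r_N\}\,\delta_N,$$

where $\Gamma_M$ may be infinite. We shall also estimate the quadratic variation

$$U_j(M)=\sup\sum_{k=1}^p|\xi_j^{N_k}-\xi_j^{N_{k-1}}|_j^2,$$

where the supremum is over all finite sequences $M\le N_0<\cdots<N_p$.

Let $H$ be the Hilbert sum of the spaces $\mathbb R^{n_j}$. Let $E_j$ be the projection onto the $j$th summand, and put $F_N=E_1+\cdots+E_N$ and $F_0=0$. All projections in this paper are orthogonal. The operator, Frobenius, and nuclear norms are denoted by $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$; the last is the sum of the singular values.

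Put $Lx=(Q_j^{1/2}x_j)_{j\ge1}$, and regard the feasible set $\Phi_N$ of $(\mathrm P_N)$ as a subset of $F_NH$. Then $L\Phi_N$ is a translate of the subspace

$$Z_N=\{Lv:\ v\in F_NH,\ A_{i,i-1}v_{i-1}+A_{ii}v_i=0,\ i=1,\ldots,N\}.$$

It has a unique point $z^N$ of least norm. Therefore, $(\mathrm P_N)$ has optimal solutions, and each of them satisfies $L\xi^N=z^N$. Let $P_N$ be the projection of $H$ onto the orthogonal complement of $Z_N$ in $F_NH$. Set $P_0=0$ and $z^0=0$.

**Lemma 2.1.** The following statements hold.

(a) A vector $w\in F_NH$ belongs to $L\Phi_N$ if and only if $P_Nw=z^N$.

(b) The ranges of the $P_N$ increase, and $P_Mz^N=z^M$ for $M\le N$.

(c) For $K\ge j$, the operator $(P_K-P_j)F_j$ is a contraction of rank at most $r_j$.

**Proof.** We have $L\Phi_N=z^N+Z_N$ and $z^N\perp Z_N$, which gives (a).

Truncation preserves the earlier constraints, so $F_{N-1}Z_N\subseteq Z_{N-1}$. Hence, a vector of $F_{N-1}H$ orthogonal to $Z_{N-1}$ is also orthogonal to $Z_N$, and the ranges increase. Similarly, $F_Mz^N\in L\Phi_M$, so (a) yields $P_Mz^N=P_MF_Mz^N=z^M$. This proves (b).

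By (b), the operator in (c) is a product of two projections. Let $Z_j'$ be the subspace obtained by adding the condition $A_{j+1,j}v_j=0$ to the definition of $Z_j$. Its codimension in $Z_j$ is at most $r_j$. A vector $v$ satisfying these conditions solves all the homogeneous constraints, because it vanishes after stage $j$. Thus, $Z_j'\subseteq Z_K$, and both $P_K$ and $P_j$ vanish on $Z_j'$. Also, $P_K-P_j$ vanishes on the range of $P_j$. Its kernel in $F_jH$ therefore has codimension at most $r_j$. □

Define

$$D_i=P_i-P_{i-1},\qquad e^i=z^i-z^{i-1}=D_iz^i.$$

The $D_i$ are mutually orthogonal projections, and $D_iE_j=0$ for $j>i$. Consequently,

$$\|e^i\|^2=\delta_i,\qquad |\xi_j^i-\xi_j^{i-1}|_j=\|e_j^i\|\le\|D_iE_j\|\sqrt{\delta_i}. \tag{2}$$

To estimate $\|D_iE_j\|$, fix a horizon $K$ and work in the finite-dimensional space $F_KH$. Put

$$G_i=P_K-P_{i-1},\qquad \nu(i,j)=\|G_iF_j\|_*,\qquad 1\le i\le K+1,\quad 0\le j\le K.$$

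For $1\le i,j\le K$, define

$$\alpha_{ij}=\nu(i,j)-\nu(i+1,j),\qquad \beta_{ij}=\nu(i,j)-\nu(i,j-1),$$

and set $\alpha_{i0}=0$. These numbers depend on $K$. Telescoping and Lemma 2.1(c) give

$$\sum_{i=j+1}^K\alpha_{ij}=\nu(j+1,j)\le r_j,\qquad \sum_{j=1}^{i-1}\beta_{ij}=\nu(i,i-1)\le r_{i-1}. \tag{3}$$

**Lemma 2.2.** The numbers $\alpha_{ij}$ and $\beta_{ij}$ are nonnegative, and

$$\|D_iE_j\|\le2\sqrt{\alpha_{ij}\beta_{ij}}. \tag{4}$$

Moreover, $\alpha_{ij}$ is nondecreasing in $j$.

**Proof.** By the singular value decomposition, we can write

$$G_iF_j=XY^T,\qquad \|X\|_F^2=\|Y\|_F^2=\nu(i,j).$$

Since $G_{i+1}F_j=(I-D_i)XY^T$, we obtain

$$
\begin{aligned}
\nu(i+1,j)&\le\|(I-D_i)X\|_F\|Y\|_F\\
&\le\tfrac12\|(I-D_i)X\|_F^2+\tfrac12\|Y\|_F^2
=\nu(i,j)-\tfrac12\|D_iX\|_F^2.
\end{aligned}
$$

Thus, $\|D_iX\|_F^2\le2\alpha_{ij}$. The identity $G_iF_{j-1}=XY^T(I-E_j)$ gives $\|E_jY\|_F^2\le2\beta_{ij}$ in the same way. Since $D_iE_j=(D_iX)(E_jY)^T$, inequality (4) follows.

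For the last assertion, we use

$$\sigma=\frac1\pi\int_0^\infty\log(1+\sigma^2/\lambda^2)\,d\lambda,\qquad \sigma\ge0.$$

Let $T_{ij}(\lambda)$ be the compression of $I+\lambda^{-2}F_j$ to the range of $G_i$. Summing the formula over the singular values of $G_iF_j$ gives

$$\nu(i,j)=\frac1\pi\int_0^\infty\log\det T_{ij}(\lambda)\,d\lambda,$$

where a determinant on the zero space is $1$. Now,

$$\operatorname{ran}G_i=\operatorname{ran}D_i\oplus\operatorname{ran}G_{i+1}.$$

Hence, $\det T_{ij}/\det T_{i+1,j}$ is the determinant of the Schur complement $\Sigma_{ij}(\lambda)$ on $\operatorname{ran}D_i$. This positive-definite operator satisfies

$$\langle u,\Sigma_{ij}(\lambda)u\rangle=\min_{v\in\operatorname{ran}G_{i+1}}\big[\|u+v\|^2+\lambda^{-2}\|F_j(u+v)\|^2\big].$$

The right side is nondecreasing in $j$. The same is therefore true of $\det\Sigma_{ij}(\lambda)$, and so of

$$\alpha_{ij}=\frac1\pi\int_0^\infty\log\det\Sigma_{ij}(\lambda)\,d\lambda.\qquad\square$$

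This monotonicity lets us compare each revision with the accumulated earlier ones.

**Lemma 2.3.** For $0\le J\le M$,

$$\sum_{i>M}\sum_{j=1}^\infty\|z_j^{i-1}-z_j^J\|\,\|e_j^i\|\le2\sqrt{\Gamma_J\Gamma_M}.$$

**Proof.** The sums $\Gamma_J$ and $\Gamma_M$ are both finite or both infinite, and we may assume the former. Fix $K>M$. For $M<i\le K$, put $p_{ij}=\|z_j^{i-1}-z_j^J\|$, which vanishes for $j\ge i$. Let $\delta_k'=\delta_k$ for $k>J$, and $\delta_k'=0$ otherwise.

The $e^k$ are orthogonal, and $e^k$ vanishes after stage $k$. Hence, for $1\le a<i$,

$$\sum_{j=a}^{i-1}p_{ij}^2=\Big\|(I-F_{a-1})\sum_{k=\max\{a,J+1\}}^{i-1}e^k\Big\|^2\le\sum_{k=a}^{i-1}\delta_k'.$$

Multiply by $\alpha_{ia}-\alpha_{i,a-1}$, which is nonnegative by Lemma 2.2, and sum over $a$. This gives

$$\sum_{j<i}\alpha_{ij}p_{ij}^2\le\sum_{k<i}\alpha_{ik}\delta_k'.$$

It follows from (3) that

$$\sum_{i=M+1}^K\sum_{j<i}\alpha_{ij}p_{ij}^2\le\sum_kr_k\delta_k'\le\Gamma_J,\qquad 
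\sum_{i=M+1}^K\sum_{j<i}\beta_{ij}\delta_i\le\Gamma_M.$$

By (2) and (4),

$$p_{ij}\|e_j^i\|\le2(\alpha_{ij}p_{ij}^2)^{1/2}(\beta_{ij}\delta_i)^{1/2}.$$

Apply the Cauchy–Schwarz inequality and let $K\to\infty$. □

We can now prove the approximation theorem.

**Theorem 2.1.** Suppose that the $Q_j$ are symmetric and positive semidefinite and that (P) has a feasible point of finite cost. Then (P) has an optimal solution in $\prod_j\mathbb R^{n_j}$, and $C_N^*\uparrow C^*$. For every optimal solution $x^*$, every $M\ge0$, and every stage $j$,

$$\sum_{k=1}^\infty|\xi_k^M-x_k^*|_k^2=\Delta_M,\qquad V_j(M)^2\le(r_j+1)\Delta_M. \tag{5}$$

Furthermore,

$$\sum_{j=1}^\infty\frac{V_j(M)^2}{2r_j+1}\le\Delta_M+2\Gamma_M, \tag{6}$$

$$W(M)\le\Delta_M+4\sqrt{\Gamma_0\Gamma_M}, \tag{7}$$

$$\sum_{j=1}^\infty U_j(M)\le2\Delta_M+8\Gamma_M. \tag{8}$$

If $\Gamma_0<\infty$, the right sides of (6)–(8) tend to zero as $M\to\infty$.

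**Proof.** We have $\sum_{i\le N}\delta_i=C_N^*\le C^*$. By orthogonality, $z^N$ converges to some $z\in H$ with $\|z\|^2\le C^*$ and $P_Nz=z^N$. By Lemma 2.1(a), the affine sets

$$\Omega_N=\{x\in\Phi_N:Lx=F_Nz\}$$

are nonempty.

We lift $z$ to a feasible point by the classical Mittag-Leffler argument. For fixed $N$, the sets $F_N\Omega_K$, $K\ge N$, form a decreasing sequence of nonempty affine subsets of the finite-dimensional set $\Omega_N$. They are therefore eventually equal to a set $\Omega_N'$. Taking $K$ large shows that $F_N\Omega_{N+1}'=\Omega_N'$. A point of $\Omega_1'$ can thus be extended, one stage at a time, to a feasible $x$ with $Lx=z$. Since $C(x)=\|z\|^2\le C^*$, this point is optimal. Consequently,

$$C_N^*\uparrow C^*,\qquad \Delta_M=\sum_{i>M}\delta_i.$$

If $x^*$ is any optimal solution, then $Lx^*\in H$ and $P_MLx^*=z^M$, by Lemma 2.1(a). The Pythagorean theorem gives the identity in (5). For $K\ge j$, Lemma 2.1(c) gives

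$$\sum_{i=1}^K\|D_iE_j\|^2\le1+\sum_{i=j+1}^K\|D_iE_j\|_F^2\le1+\|(P_K-P_j)F_j\|_F^2\le1+r_j.$$

The inequality in (5) now follows from (2) and the Cauchy–Schwarz inequality.

Next, fix $K>M$. Put $\delta_i'=\delta_i$ for $i>M$, and $\delta_i'=0$ otherwise. For $j\le K$, relations (2)–(4) yield

$$
\begin{aligned}
\Big(\sum_{i=M+1}^K\|e_j^i\|\Big)^2
&\le\Big(\sqrt{\delta_j'}+\sum_{i=j+1}^K\sqrt{2\alpha_{ij}}\,\sqrt{2\beta_{ij}\delta_i'}\Big)^2\\
&\le(1+2r_j)\Big(\delta_j'+2\sum_{i=j+1}^K\beta_{ij}\delta_i'\Big).
\end{aligned}
$$

Divide by $1+2r_j$, sum over $j\le K$, and use (3) again. The result is at most $\Delta_M+2\Gamma_M$, and (6) follows by monotone convergence.

To obtain (7), sum the inequalities

$$\big|\|z_j^i\|^2-\|z_j^{i-1}\|^2\big|\le\|e_j^i\|^2+2\|z_j^{i-1}\|\,\|e_j^i\|$$

over $i>M$ and $j\ge1$, and apply Lemma 2.3 with $J=0$.

For (8), put $\Psi(v)=\|v\|v$. Expansion gives

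$$\langle\Psi(v)-\Psi(w),v-w\rangle=\tfrac12(\|v\|+\|w\|)\big[\|v-w\|^2+(\|v\|-\|w\|)^2\big]\ge\tfrac12\|v-w\|^3.$$

Hence, $\|v-w\|^2\le2\|\Psi(v)-\Psi(w)\|$. We also have

$$\|\Psi(v+e)-\Psi(v)\|\le\|e\|^2+2\|v\|\|e\|.$$

Apply these two facts and the triangle inequality to the path $N\mapsto z_j^N-z_j^M$. They give

$$U_j(M)\le2\sum_{i>M}\big[\|e_j^i\|^2+2\|z_j^{i-1}-z_j^M\|\,\|e_j^i\|\big].$$

Summing over $j$ and applying Lemma 2.3 with $J=M$ proves (8). □

**Corollary 2.1.** Under the hypotheses of Theorem 2.1, if $r_j\le r$ for all $j$, then

$$\sum_jV_j(M)^2\le(2r+1)^2\Delta_M,\qquad W(M)\le\Delta_M+4r\sqrt{C^*\Delta_M},\qquad \sum_jU_j(M)\le(8r+2)\Delta_M. \tag{9}$$

In particular, (1) holds.

**Proof.** In this case, $\Gamma_M\le r\Delta_M$. Also, $\Delta_0=C^*$. □

Under the hypotheses of Ref. 1, the seminorms $|\cdot|_j$ are uniformly equivalent to the Euclidean norms. Then (5) recovers the convergence theorem of that paper, with no restriction on the ranks, and adds that the path of each decision has finite length.

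For ranks bounded by $r$, the last inequality in (9) has two further consequences. First,

$$\sup_{N\ge M}|\xi_j^N-x_j^*|_j^2\le U_j(M).$$

Thus, every stage may be read from its own truncation $N(j)\ge M$, with total squared error at most $(8r+2)\Delta_M$, although the resulting sequence need not be feasible. Second, for each stage, count nonoverlapping intervals of horizons over which its decision is displaced by at least $\varepsilon$. The total count over all stages is at most $(8r+2)C^*/\varepsilon^2$.

The scalar problem with $Q_j=1$ and constraints $x_j=b_j$ shows that $\Delta_M$ can tend to zero arbitrarily slowly. With $b_j=1/j$, it also shows that $\sum_N\|\xi^N-\xi^{N-1}\|$ can diverge. The lengths in (1) must therefore be taken stage by stage.

## 3. Application to LQ Control and Sharpness of the Bounds

We turn to the control problem

$$
\begin{aligned}
(\mathrm C)\qquad\min\quad&\sum_{j=1}^\infty\big[y_j^TS_jy_j+u_{j-1}^TR_{j-1}u_{j-1}\big],\\
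\text{s.t.}\quad&y_i=A_{i-1}y_{i-1}+B_{i-1}u_{i-1}+d_i,\qquad i=1,2,\ldots,
\end{aligned}
$$

with states $y_j\in\mathbb R^n$, controls $u_{j-1}\in\mathbb R^m$, and given $y_0$ and $d_i$. As in Ref. 1, it takes the form (P), with

$$x_j=(y_j,u_{j-1}),\quad Q_j=\operatorname{diag}(S_j,R_{j-1}),\quad A_{j+1,j}=[A_j,0],\quad A_{jj}=[-I,B_{j-1}].$$

The right sides are $b_1=-A_0y_0-d_1$ and $b_i=-d_i$ for $i\ge2$. Here, $r_j=\operatorname{rank}A_j\le n$, so the coupling ranks are automatically bounded. The vector $\xi_j^N$ is the $j$th state-control pair of an optimal $N$-period trajectory.

**Theorem 3.1.** Suppose that the $S_j$ and $R_{j-1}$ are symmetric and positive semidefinite and that (C) has a trajectory of finite cost. Then (C) has an optimal trajectory, $C_N^*\uparrow C^*$, and (9) holds with $r=n$. If, in addition, all eigenvalues of the $S_j$ and $R_{j-1}$ are at least $\kappa>0$, then, in the Euclidean norm,

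$$\sum_{j=1}^\infty\Big(\sum_{N>M}\|\xi_j^N-\xi_j^{N-1}\|\Big)^2\le\frac{(2n+1)^2}{\kappa}(C^*-C_M^*).$$

**Proof.** Apply Theorem 2.1 and Corollary 2.1. For the last assertion, use $\kappa\|v\|^2\le|v|_j^2$. □

We now show that the constants in (1) are optimal even under the hypotheses of Ref. 1. The construction uses an all-pass function of the kind considered in Ref. 9. Fix $n\ge1$. For $0<\theta<1$, put $a_l=1-\theta^l$, and define $h_k$ by

$$\sum_{k=0}^\infty h_k\zeta^k=\prod_{l=1}^n\frac{a_l-\zeta}{1-a_l\zeta}. \tag{10}$$

Let

$$\sigma_k=\sum_{q=0}^kh_q,\qquad t_k=\sum_{q=0}^k(-1)^qh_q.$$

Set $k_0=0$ and $k_l=\lceil\theta^{-l-1/2}\rceil$ for $l=1,\ldots,n$.

**Lemma 3.1.** As $\theta\to0$,

$$h_0\to1,\qquad \sup_{k\ge0}|t_k-1|\to0,\qquad \sigma_{k_l}\to(-1)^l,\quad l=0,\ldots,n.$$

In particular, $\liminf_{\theta\to0}\sum_{k=1}^{k_n}|h_k|\ge2n$.

**Proof.** We have $h_0=\prod_la_l\to1$. Partial fractions give, for $k\ge1$,

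$$h_k=\sum_{l=1}^n\rho_l(1-a_l)a_l^{k-1},\qquad \rho_l=-(1+a_l)\prod_{q\ne l}\frac{1-a_la_q}{a_q-a_l}.$$

The factor with index $q$ tends to $1$ if $q>l$, and to $-1$ if $q<l$. Hence, $\rho_l\to2(-1)^l$. The alternating series bound gives

$$|t_k-h_0|\le\sum_l|\rho_l|(1-a_l)\to0,$$

uniformly in $k$. Next,

$$\sigma_k=h_0+\sum_{q=1}^n\rho_q(1-a_q^k).$$

The power $a_q^{k_l}$ tends to $0$ for $q\le l$, and to $1$ for $q>l$. Therefore,

$$\sigma_{k_l}\to1+2\sum_{q=1}^l(-1)^q=(-1)^l.$$

For small $\theta$, the $k_l$ increase, and the last assertion follows from the triangle inequality. □

**Theorem 3.2.** Let $n\ge1$ and $\varepsilon>0$. There is a problem (C) with $n$ states, uniformly bounded and uniformly positive-definite cost matrices, and $0<C^*<\infty$, such that

$$\sum_jV_j(0)^2\ge[(2n+1)^2-\varepsilon]C^*,\qquad W(0)\ge(4n+1-\varepsilon)C^*. \tag{11}$$

There is another such problem for which

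$$\sum_jU_j(0)\ge(4n+1-\varepsilon)C^*. \tag{12}$$

Thus, both constants in (1) are best possible, and the constant $8r+2$ in (9) is within a factor of two of the best one.

**Proof.** Put $c_l=(1-a_l^2)^{1/2}$. Define a map $O:(s,g)\mapsto(s',w)$ on $\mathbb R^n\times\mathbb R$ by $p_0=g$, $w=p_n$, and

$$s_l'=a_ls_l+c_lp_{l-1},\qquad p_l=a_lp_{l-1}-c_ls_l,\qquad l=1,\ldots,n.$$

It is a product of plane rotations, and hence orthogonal. Fix $K>k_n+1$ and signs $g_1,\ldots,g_K\in\{-1,1\}$. Consider the relations

$$(s^{j-1},w_j)=O(s^j,g_j). \tag{13}$$

When they are run backward in $j$, the $l$th rotation acts as a filter with transfer function

$$a_l-\frac{c_l^2\zeta}{1-a_l\zeta}=\frac{a_l-\zeta}{1-a_l\zeta}.$$

By (10), starting from $s^N=0$, with $N\le K$, therefore produces the outputs

$$w_j^N=\sum_{k=0}^{N-j}h_kg_{j+k},\qquad j\le N. \tag{14}$$

Set $w_j^N=0$ for $N<j$.

We next express (13) as a control system. Inverting $O$ gives equations of the form

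$$s^j=Ts^{j-1}+fw_j,\qquad g_j=\gamma^Ts^{j-1}+h_0w_j.$$

Here, $0<h_0<1$, so $\|\gamma\|^2=1-h_0^2>0$. Put

$$u_0=s^0,\qquad y_j=s^{j-1}-g_j\gamma/\|\gamma\|^2,\qquad \hat A=T-f\gamma^T/h_0.$$

Then

$$w_j=-\gamma^Ty_j/h_0,\qquad y_1=u_0+d_1,\qquad y_{j+1}=\hat Ay_j+d_{j+1},\quad 1\le j<K,$$

with vectors $d_1,\ldots,d_K$ that do not depend on $u_0$.

Define (C) using these vectors, with $d_j=0$ for $j>K$ and $y_0=0$. Take $A_j=\hat A$ for $1\le j<K$, and $A_j=0$ otherwise. Take $m=n$, $B_0=I$, and $B_j=0$ for $j\ge1$. Finally, let

$$R_{j-1}=I,\qquad S_j=\gamma\gamma^T/h_0^2+\tau I,\qquad \tau\ge0.$$

All optimal controls other than $u_0$ vanish, and $\xi^N=\xi^K$ for $N\ge K$.

First, let $\tau=0$. For $N\le K$, orthogonality in (13) shows that the $N$-period cost of $u_0=s^0$ is

$$\|s^0\|^2+\sum_{j=1}^Nw_j^2=\|s^N\|^2+\sum_{j=1}^Ng_j^2.$$

The backward recursion shows that $s^N=0$ is attainable. The optimal outputs are thus given by (14), and $C^*=K$. For $2\le j\le K$ and $0\le N,N'\le K$, it follows that

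$$|\xi_j^N-\xi_j^{N'}|_j=|w_j^N-w_j^{N'}|.$$

Take $g_j=(-1)^j$, with $\theta$ so small that $t=\inf_kt_k>0$ and the $k_l$ increase. For each of the stages $2\le j\le K-k_n$,

$$V_j(0)\ge\sum_{k=0}^{k_n}|h_k|.$$

The cost of such a stage at horizon $j+k\le K$ is $t_k^2$. Its contribution to $W(0)$ is therefore at least

$$h_0^2+\sum_{k=1}^{k_n}|t_k^2-t_{k-1}^2|\ge h_0^2+2t\sum_{k=1}^{k_n}|h_k|.$$

If instead we take $g_j=1$, the same stages satisfy

$$U_j(0)\ge h_0^2+\sum_{l=1}^n(\sigma_{k_l}-\sigma_{k_{l-1}})^2.$$

By Lemma 3.1, the lower limits of these three bounds, as $\theta\to0$, are at least $2n+1$, $4n+1$, and $4n+1$. There are $K-k_n-1$ such stages, while $C^*=K$. Choosing $\theta$ small and then $K$ large gives (11) for the first choice of signs and (12) for the second, with strict inequalities.

It remains to pass to $\tau>0$. After the states are eliminated, each truncation is an unconstrained quadratic problem in the controls. Its Hessian is at least $2I$, and its coefficients are continuous in $\tau$. Its solution is therefore continuous at $\tau=0$. Only stages and horizons up to $K$ matter in (11) and (12), so these inequalities persist for small $\tau>0$. □

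When the ranks are unbounded, the condition $\Gamma_0<\infty$ cannot be replaced by one with a weight of smaller order.

**Corollary 3.1.** Let $\omega:\{0,1,\ldots\}\to[1,\infty)$ be nondecreasing, with $\omega(t)/t\to0$. There is a problem (P), with all $Q_j=I$ and with finite optimal value, such that

$$\sum_{N=1}^\infty\omega(\max\{r_{N-1},r_N\})\,\delta_N<\infty,$$

while the left sides of (6), (7), and (8) are infinite for every $M$.

**Proof.** Choose positive integers $n(k)$ with $\omega(n(k))/n(k)\le2^{-k}$. As the $k$th block, take the first $K$ stages of an example constructed in Theorem 3.2, with $n=n(k)$ and $\varepsilon=1$. Use (11) for odd $k$ and (12) for even $k$. Scale the right sides of the block so that its optimal value is $1/n(k)$. Use $Q_j^{1/2}x_j$ as variables, so that the cost matrices become identities; this changes neither the ranks nor the variations.

Concatenate the blocks, with zero coupling matrices between them. Every truncation splits over the blocks, and all coupling ranks meeting block $k$ are at most $n(k)$. Hence, both $C^*$ and the displayed series are at most $\sum_k2^{-k}$. On the other hand, every odd block lying beyond $M$ contributes at least $2$ to the left side of (6) and at least $4$ to that of (7). Every even block lying beyond $M$ contributes at least $4$ to that of (8). □
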